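\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[compress]{cite}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\topd}{\overline{s}}
\newcommand{\Cmax}{\hat C}
\newcommand{\mumin}{\tilde\mu}
\newcommand{\ta}{\tilde\alpha}

\title{Local Service Placement in the Edge-cloud\\ Continuum with Tight Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tree of datacenters, a service chain needs more CPU the farther from its user it runs, since network delay leaves less time for processing. The bottom-up algorithm of Cohen, Chiasserini, Giaccone, and Scalosub places any feasible set of chains once capacities are multiplied by $\rho$, the ratio of the largest to the smallest CPU allocation. That algorithm is also \emph{local}: what a datacenter hosts depends only on the requests in its sub-tree. We ask how much resource augmentation locality requires. We answer up to a constant factor in the same model, where processing delays are M/M/1 and no chain exceeds the smallest datacenter. In the worst case over trees of height $H\ge2$, capacities, and link delays, the optimal augmentation for $\rho\ge2$ is
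$\Theta(\min\{\sqrt\rho,\ H\log\rho/\log(H\log\rho)\})$.
A simple deterministic algorithm achieves $2\sqrt\rho+1$ on every tree. If all links have the same delay and $\rho\ge H\ge4$, the optimum is $\Theta((\log H/\log\log H)^2)$. The lower bounds use trees of large degree, and they hold even for randomized local algorithms that know the whole network and have unlimited computing power.
\end{abstract}

\section{Introduction}

An edge-cloud network arranges its datacenters in a tree, with the users attached to the leaves. A latency-sensitive service may run anywhere on the path from its user up to some highest datacenter. Every link on this path consumes part of the delay budget, so the service needs more CPU the higher it runs.

Cohen, Chiasserini, Giaccone, and Scalosub~\cite{CCGS} formalized this setting and showed that finding a feasible placement is NP-hard. Their Bottom-Up (BU) algorithm sweeps the tree from the leaves to the root and favors the chains with the fewest remaining options. They proved that it places every feasible instance if capacities are multiplied by $\rho$, the ratio between the largest and the smallest CPU allocation of a chain.

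BU has a further property that their analysis does not explore. It is \emph{local}: the chains hosted by a datacenter are determined by the requests in its own sub-tree. A local algorithm needs no orchestrator, sends information only upward, and never revokes a decision during the sweep. It also confines the effect of mobility: when a user moves, only the datacenters on two leaf-to-root paths can change their contents.

Locality has a price, because a datacenter must choose which chains to pass upward without knowing which of its ancestors the other sub-trees will congest. A central orchestrator can achieve augmentation $2$ by rounding a linear program~\cite{LST}. For local algorithms, we know of no earlier guarantee better than $\rho$, and of no lower bound.

In this work we determine the price of locality in the model of~\cite{CCGS}. We prove the following.
\begin{itemize}
\item The guarantee of BU is tight. For every integer $\rho\ge2$ and every augmentation below $\rho$, BU fails on some feasible instance.
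\item A local algorithm as simple as BU succeeds on every tree with augmentation $2\sqrt\rho+1$.
\item On trees of height $H\ge2$, the optimal worst-case augmentation of a local algorithm is
$\Theta(\min\{\sqrt\rho,\ H\log\rho/\log(H\log\rho)\})$ for $\rho\ge2$.
It thus grows as $\log\rho/\log\log\rho$ for any fixed number of tiers from three on. With two tiers, augmentation $2$ suffices.
\item If all links have the same delay, as in the simulations of~\cite{CCGS}, augmentation $O((\log H/\log\log H)^2)$ suffices for $H\ge4$ and every $\rho$. This is optimal when $\rho\ge H$.
\end{itemize}
These results concern worst-case feasibility. We do not optimize deployment costs, and we report no simulations.

Sec.~\ref{sec:model} gives the model, Sec.~\ref{sec:problem} defines the problem and treats BU, and Sec.~\ref{sec:overview} states the main results. Our two algorithms appear in Secs.~\ref{sec:tl} and~\ref{sec:tz}, and the matching lower bounds in Sec.~\ref{sec:lb}. We review related work in Sec.~\ref{sec:related} and conclude in Sec.~\ref{sec:conc}.

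\section{Modeling the network and its services}\label{sec:model}

We use the model of~\cite{CCGS}, keeping only what affects feasibility. Logarithms are in base $2$ unless a base is shown.

\subsection{Network model}

The datacenters form a rooted tree whose leaves are the Points of Access (PoAs). Its \emph{height} is the largest number of links on a leaf-to-root path. Datacenter $s$ has capacity $C_s$, and $\Tc(s)$ denotes the sub-tree rooted at $s$. Each link has a positive round-trip delay. The words ``above'' and ``below'' refer to proper ancestors and proper descendants.

\subsection{Service chains and their demands}

A chain $u$ has a PoA $p^u$ and consists of $n_u$ virtual machines (VMs). All of them must run on one datacenter on the path from $p^u$ to the root. VM $k$ is an M/M/1 queue with parameters $a_k,b_k>0$: given an integer number $\mu_k>a_k$ of CPU units, its delay is $b_k/(\mu_k-a_k)$. In the notation of~\cite{CCGS}, $a_k=\theta_k^u\lambda_k^u$ and $b_k=\gamma_k^u\theta_k^u$.

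Let $\delta_u(s)$ be the target delay of $u$ minus its network delay when it runs on $s$. Going up a link decreases $\delta_u$ by the round-trip delay of that link. If $\delta_u(s)>0$, the \emph{demand} of $u$ on $s$ is
\begin{equation}\label{eq:demand}
m_u(s)=\min\Big\{\sum_k\mu_k:\ \sum_k\frac{b_k}{\mu_k-a_k}\le\delta_u(s)\Big\},
\end{equation}
where the minimum is over integers $\mu_k>a_k$. This is the allocation computed by the GFA algorithm of~\cite{CCGS}. For a single VM,
\begin{equation}\label{eq:single}
m_u(s)=\lceil a+b/\delta_u(s)\rceil .
\end{equation}

The service agreement caps the allocation of $u$ at $\Cmax_u$. The set $\Sc_u$ of \emph{delay-feasible} datacenters consists of those $s$ on the path with $\delta_u(s)>0$ and $m_u(s)\le\Cmax_u$. Demands do not decrease going up, so $\Sc_u$ is a path from $p^u$ to a \emph{top} datacenter $\topd(u)$. We assume that it is non-empty.

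As in~\cite{CCGS}, no chain is larger than the smallest datacenter. Precisely, we are given bounds $\mumin>0$ and $\Cmax$ such that, for all $u$ and all $s\in\Sc_u$,
\begin{equation}\label{eq:range}
\mumin\le m_u(s)\le\Cmax_u\le\Cmax\le\min_{s'}C_{s'},
\qquad \Cmax/\mumin\le\rho .
\end{equation}

\section{The local placement problem}\label{sec:problem}

An \emph{instance} is a finite set $\Uc$ of chains. An algorithm \emph{succeeds with augmentation} $R\ge1$ if it hosts each $u\in\Uc$ on one datacenter of $\Sc_u$, and the total demand on each $s$ is at most $RC_s$. The instance is \emph{feasible} if such a placement exists for $R=1$. Let $\Uc(s)$ be the set of chains whose PoA lies in $\Tc(s)$.

\begin{definition}
An algorithm is \emph{local} if, for every $s$, the set of chains that it hosts on $s$ is a function of the network, of $\mumin$ and $\Cmax$, and of $\Uc(s)$. A randomized local algorithm may also use a random string shared by all datacenters.
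\end{definition}

Consider any algorithm whose output is a function of the current instance. It is local exactly when adding or removing a chain $u$ never changes the contents of a datacenter outside the path from $p^u$ to the root. One direction is immediate. For the other, remove the chains outside $\Uc(s)$ one at a time.

{\bf Objective.} Let $R^*(H,\rho)$ be the infimum of all $R\ge1$ with the following property. For every network of height at most $H$ and all bounds $\mumin,\Cmax$ as in~\eqref{eq:range}, some deterministic local algorithm succeeds with augmentation $R$ on every feasible instance. Define $R^*_=(H,\rho)$ in the same way for networks whose links all have the same delay.

{\bf Sweeps.} All our algorithms visit each datacenter after its children. Chain $u$ is \emph{pending} at $s$ if $s\in\Sc_u$ and $u$ was not hosted below $s$. To \emph{sort by top} is to list the pending chains with lower tops first. Ties that we leave unspecified are broken by fixed chain identifiers.

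BU sorts the pending chains by top and hosts each one that still fits, so it is local. We now show that its guarantee cannot be improved. The next lemma, which we reuse in Sec.~\ref{sec:lb}, supplies chains with step-shaped demands.

\begin{lemma}\label{lem:step}
Let $G=8\Cmax^2$, and let the link from each datacenter of depth $d$ to its parent have round-trip delay $G^d$. Let $p$ be a leaf of $\Tc(s)$, let $t$ be above $s$, and let $2\le U\le V\le\Cmax$ be integers. There is a single-VM chain with PoA $p$ and top $t$ whose demand is $1$ below $s$, $U$ on $s$, and $V$ above $s$ up to $t$.
\end{lemma}

\begin{proof}
The round-trip delay from a datacenter of depth $d$ to any datacenter above it lies in $[G^d,2G^d]$. Let $z_0$ be the round-trip delay from $s$ to $t$, and put
\[
\eta=\frac1{U-1}-\frac1{V-1/2},\qquad \eta_0=\frac1{2\Cmax^2}.
\]
Then $\eta_0\le\frac1{V-1}-\frac1{V-1/2}\le\eta\le1$. Take $a=1/2$, $b=z_0/\eta$, and $\Cmax_u=V$. Choose the target delay so that $\delta_u(t)=b/(V-1/2)$. By~\eqref{eq:single}, no datacenter above $t$ is delay-feasible. On the path from $p$ to $t$, a datacenter at round-trip delay $z$ from $t$ has
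\[
\frac{\delta_u}{b}=\frac1{V-1/2}+\eta\,\frac z{z_0}.
\]
On $s$ this gives $b/\delta_u=U-1$, so the demand is $U$. Above $s$ we have $z/z_0\le2/G\le\eta_0$, so $b/\delta_u\in[V-1,V-1/2]$ and the demand is $V$. Below $s$ we have $z/z_0\ge G/2=2/\eta_0$, so $b/\delta_u\le1/2$ and the demand is $1$.
\end{proof}

\begin{theorem}\label{thm:bu}
For every integer $\rho\ge2$ and every $R\in[1,\rho)$, there are a network and a feasible instance, with $\mumin=1$ and $\Cmax=\rho$, on which BU fails with augmentation $R$ however it breaks ties.
\end{theorem}

\begin{proof}
Choose integers $C$ and $T$ with
\[
RC/\rho+\rho^2+2\rho\le C-1,\qquad T>R(C+\rho).
\]
The network is an upward path $s_1,\dots,s_T,t_0,\dots,t_T$, with a leaf $p_j$ attached to each $s_j$ and with the delays of Lemma~\ref{lem:step}. Each $s_j$ has capacity $C$, and $t_0$ has capacity $\rho(C+\rho)$. All other capacities are $\rho$.

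At $p_1$ there are $\rho(C+\rho)$ \emph{blockers}, with top $t_0$ and demand $1$ throughout (take $a=1/2$, $b=1$, $\delta_u(t_0)=2$, $\Cmax_u=1$). At each $p_j$ there is a \emph{batch} of $C$ chains with top $t_j$. Their demand is $1$ on $p_j$ and $s_j$, and $\rho$ above $s_j$; Lemma~\ref{lem:step} provides them. Hosting the blockers on $t_0$ and batch $j$ on $s_j$ is feasible.

We claim that when BU turns to batch $j$ at $s_j$, the residual capacity is less than $\rho$. Each leaf hosts fewer than $\rho^2$ chains. Hence more than $RC$ blockers reach $s_1$, which proves the claim for $j=1$. If the claim holds for $j$, then at least $C-\rho^2-\rho>RC/\rho$ chains of batch $j$ reach $s_{j+1}$. They precede batch $j+1$ and have demand $\rho$, and they cannot all fit. This proves the claim for $j+1$.

Consequently, $p_j$, $s_j$, and $t_j$ together host at most $\rho^2+(\rho+RC/\rho)+\rho\le C-1$ batch chains, for each $j\ge1$. Datacenter $t_0$ hosts at most $R(C+\rho)<T$ of them. So fewer than $TC$ batch chains are hosted.
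\end{proof}

\section{Overview and main results}\label{sec:overview}

Our two main theorems follow. All hidden constants are absolute.

\begin{theorem}\label{thm:main}
For all $H\ge2$ and $\rho\ge2$,
\[
R^*(H,\rho)=\Theta\left(\min\left\{\sqrt\rho,\ \frac{H\log\rho}{\log(H\log\rho)}\right\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:equal}
For all $\rho\ge H\ge4$,
\[
R^*_=(H,\rho)=\Theta\left(\Big(\frac{\log H}{\log\log H}\Big)^2\right).
\]
The upper bound also holds for $\rho<H$.
\end{theorem}

Both lower bounds need only single-VM chains. They remain valid for randomized local algorithms that succeed with probability at least $1/2$ on each feasible instance.

\subsection{Trees of any height}
In Theorem~\ref{thm:bu}, BU spends its capacity on chains that have already become expensive, and so lets the cheap ones become expensive too. The \emph{Two-Lane} (TL) algorithm of Sec.~\ref{sec:tl} reserves about half of the capacity for chains that are still cheap. A potential function shows that its mistakes do not accumulate from tier to tier.

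\subsection{Trees of bounded height}
The \emph{Three-Zone} (TZ) algorithm of Sec.~\ref{sec:tz} uses the shape of the demand~\eqref{eq:demand}, which is roughly a constant plus a hyperbola. It divides the pending chains into a few lists. Within each list, an exchange argument identifies the chains that should be hosted first.

\subsection{Lower bounds}
In Sec.~\ref{sec:lb}, each active leaf sees the same $N$ types of chains. One type must mostly stay at the leaves. Which one it is depends only on how many other leaves are active under each ancestor, and a leaf cannot see this.

\section{Feasible placement on trees of any height}\label{sec:tl}

\subsection{The TL algorithm}

Let $\lambda=(\Cmax/\mumin)^{1/2}\le\sqrt\rho$ and $\nu=\lambda\mumin=\Cmax/\lambda$. Chain $u$ is \emph{light} at $s$ if $m_u(s)\le\nu$.

The \emph{$c$-prefix} of a list of weighted chains is its shortest prefix of total weight at least $c$, or the whole list if there is no such prefix. TL, given in Alg.~\ref{alg:tl}, uses the demands $m_u(s)$ as weights.

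\begin{algorithm}[t]
\caption{TL at datacenter $s$}\label{alg:tl}
\small
\begin{algorithmic}[1]
\State $W\gets$ the chains pending at $s$, sorted by top
\State host the $\lambda C_s$-prefix of $W$ \label{ln:one}
\State $W'\gets$ the remaining chains of $W$ that are light at $s$
\State host the $(\lambda-1)C_s$-prefix of $W'$ \label{ln:two}
\State pass each remaining chain with top above $s$ to the parent
\end{algorithmic}
\end{algorithm}

\subsection{Ensuring feasibility}

\begin{theorem}\label{thm:tl}
TL is local. On every feasible instance it hosts all chains, with total demand at most $(2\sqrt\rho-1)C_s+2\Cmax\le(2\sqrt\rho+1)C_s$ on each datacenter $s$.
\end{theorem}

\begin{proof}
Locality is clear. Each prefix exceeds its threshold by at most $\Cmax$, which gives the bound on the demand.

Suppose that some chain is never hosted. Let $s^*$ be the top of such a chain, chosen so that no such chain has its top below $s^*$. Call a chain \emph{relevant} if its top lies in $\Tc(s^*)$. Two facts hold at every $s\in\Tc(s^*)$. First, every relevant chain of $\Uc(s)$ that was not hosted below $s$ is pending at $s$. Second, the relevant pending chains precede all the others.

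Fix a feasible placement, and let $o(u)$ be the datacenter that it assigns to $u$. Put
\[
q_u=m_u(o(u)),\qquad w_u=\max\{q_u,\nu\}.
\]
For $s\in\Tc(s^*)$, let $P_s$ be the set of relevant chains that $o$ hosts in $\Tc(s)$ and TL does not. Let $Q_s$ be the set of relevant chains that TL hosts in $\Tc(s)$ and $o$ does not. We prove by induction from the leaves that
\begin{equation}\label{eq:pot}
\Phi_s:=\sum_{u\in Q_s}q_u-\sum_{u\in P_s}w_u\ \ge\ 0 .
\end{equation}
This is a contradiction at $s^*$, where $Q_{s^*}$ is empty and $P_{s^*}$ is not.

The difference between $\Phi_s$ and the sum of $\Phi$ over the children of $s$ equals the total credit minus the total charge, defined as follows.
\begin{itemize}
\item A relevant chain that TL hosts on $s$ earns a \emph{credit} of $w_u$ if $o(u)$ is below $s$, and of $q_u$ otherwise.
\item A relevant chain with $o(u)=s$ pays a \emph{charge} of $q_u$ if TL hosts it in $\Tc(s)$, and of $w_u$ otherwise.
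\end{itemize}
For a chain that both placements host on $s$, the two terms cancel.

A credit $w_u$ is at least $\nu=\Cmax/\lambda$. A credit $q_u$ is at least $m_u(s)$, because demands do not decrease going up. Hence every credit is at least $m_u(s)/\lambda$, and the credit of a light chain is at least $m_u(s)$.

Every charge equals $m_u(s)$, except that of a light chain that TL leaves unhosted at $s$. Such a chain pays $\nu\le\lambda m_u(s)$. Since $o$ is feasible, the total charge is at most $\lambda C_s$, and it is at most $C_s$ if no exception occurs.

If $P_s$ is empty, \eqref{eq:pot} is trivial. Otherwise a relevant pending chain is left unhosted at $s$. Then ln.~\ref{ln:one} hosted only relevant chains, of total demand at least $\lambda C_s$, and these earn at least $C_s$. There are two cases.

{\em Case 1:} no relevant light chain is left unhosted at $s$. Then the total charge is at most $C_s$.

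{\em Case 2:} some relevant light chain is left unhosted at $s$. Then ln.~\ref{ln:two} hosted only relevant light chains, of total demand at least $(\lambda-1)C_s$. The total credit is therefore at least $\lambda C_s$.

In both cases the credit covers the charge, and \eqref{eq:pot} follows.
\end{proof}

The factor $2\sqrt\rho+1$ is below $\rho$ for all $\rho\ge6$. The proof uses only~\eqref{eq:range} and the monotonicity of the demands, so it is not restricted to M/M/1 delays.

\paragraph*{Run-time analysis}
Each chain is pending at no more than $H+1$ datacenters. Given the demands, TL needs one traversal of the tree and $O(H|\Uc|\log|\Uc|)$ further operations.

\section{Feasible placement on trees of bounded height}\label{sec:tz}

\subsection{Preliminaries}

For a chain $u$ and $s\in\Sc_u$, define
\begin{gather*}
A_u=n_u+\sum_ka_k,\qquad B_u=\Big(\sum_k\sqrt{b_k}\Big)^2,\\
e_u(s)=B_u/\delta_u(s),\qquad f_u(s)=A_u+e_u(s).
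\end{gather*}
The next lemma is Kleinrock's square-root capacity assignment~\cite{Kleinrock}, with rounding.

\begin{lemma}\label{lem:shape}
For $s\in\Sc_u$, we have $m_u(s)\le f_u(s)\le2m_u(s)$.
\end{lemma}

\begin{proof}
The allocation $\mu_k=\lceil a_k+\sqrt{b_kB_u}/\delta_u(s)\rceil$ is admissible in~\eqref{eq:demand} and uses at most $f_u(s)$ units. Conversely, by the Cauchy--Schwarz inequality every admissible allocation satisfies $\delta_u(s)\sum_k(\mu_k-a_k)\ge B_u$. So $m_u(s)\ge\sum_ka_k+e_u(s)$. Now add the inequality $m_u(s)\ge n_u$.
\end{proof}

Let $\alpha_u=\delta_u(\topd(u))$, and let $z_u(s)$ be the round-trip delay from $s$ to $\topd(u)$. Thus $\delta_u(s)=z_u(s)+\alpha_u$. Put $\ta_u=2^{\lfloor\log\alpha_u\rfloor}$ and
\[
\tilde e_u(s)=\frac{B_u}{z_u(s)+\ta_u},\qquad\text{so that}\quad e_u\le\tilde e_u\le2e_u .
\]
From bottom to top, $\Sc_u$ splits into three consecutive \emph{zones}, any of which may be empty:
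\begin{enumerate}
\item the datacenters with $e_u(s)\le A_u$;
\item those with $e_u(s)>A_u$ and $z_u(s)>\ta_u$;
\item those with $e_u(s)>A_u$ and $z_u(s)\le\ta_u$.
\end{enumerate}

\subsection{An exchange lemma}

Given sets $I_u\subseteq\Sc_u$, a \emph{fractional placement on} them consists of numbers $x_{us}\ge0$, zero for $s\notin I_u$, with $\sum_sx_{us}=1$ for each $u$. For a family $\varphi=(\varphi_u)$ of functions on the sets $I_u$, the \emph{$\varphi$-load} of $s$ is $\sum_u\varphi_u(s)x_{us}$.

\begin{definition}\label{def:ordered}
Let $w$ and $g$ be families of positive functions. A list of chains pending at $s$ is \emph{$(w,g)$-ordered} if the following holds whenever $u$ precedes $v$. Every $s'\in\Sc_u$ above $s$ belongs to $\Sc_v$ and satisfies
\[
\frac{\varphi_v(s')}{w_v(s)}\le\frac{\varphi_u(s')}{w_u(s)}
\qquad\text{for }\varphi\in\{w,g\}.
\]
\end{definition}

\begin{lemma}\label{lem:exchange}
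For each chain $u$, let $I_u$ be an upper segment of $\Sc_u$, and let $Z_u$ be a lower segment of $I_u$, possibly empty. Suppose that some fractional placement on the sets $I_u$ has $w$-load at most $c_s$ and $g$-load at most $c'_s$ on every $s$.

Sweep the tree as follows. At $s$, partition the unhosted chains with $s\in Z_u$ into $(w,g)$-ordered lists, and host the $c_s$-prefix of each list under the weights $w_u(s)$.

Then the chains left unhosted have a fractional placement on the sets $I_u\setminus Z_u$ with $g$-load at most $c'_s$ on every $s$. In particular, all chains with $Z_u=I_u$ are hosted.
\end{lemma}

\begin{proof}
We process the lists one at a time. We maintain a fractional placement $x$ of the unhosted chains that obeys both load bounds, and in which $x_{us}=0$ whenever $u$ belongs to a processed list of $s$. At the end, $x$ is the required placement.

Consider a list $W$ at $s$, with prefix $F$, and write $w_u=w_u(s)$. Each $u\in W$ was in a list at every datacenter of $I_u$ below $s$. So $x$ places it only on $s$ and above. Let
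$Y=\sum_{v\in W\setminus F}w_vx_{vs}$.
If $Y=0$, we just delete $F$ from $x$. Otherwise $F\ne W$, so $F$ has weight at least $c_s$, and
\[
Y':=\sum_{u\in F}w_u(1-x_{us})\ \ge\ c_s-\sum_{u\in F}w_ux_{us}\ \ge\ Y .
\]
The numbers $\pi(s')=\sum_{u\in F}w_ux_{us'}/Y'$ form a probability distribution on the datacenters $s'$ above $s$. Delete $F$, and for each $v\in W\setminus F$ move the mass $x_{vs}$ upward according to $\pi$.

Suppose that $\pi(s')>0$. Then $s'\in\Sc_u$ for some $u\in F$, so $s'\in I_v$ for every $v\in W\setminus F$. Fix $\varphi\in\{w,g\}$ and let $\theta=\max_{v\in W\setminus F}\varphi_v(s')/w_v$. The $\varphi$-load added to $s'$ is at most
\[
\theta\,Y\pi(s')\le\theta\sum_{u\in F}w_ux_{us'}\le\sum_{u\in F}\varphi_u(s')x_{us'},
\]
where the last step uses the order of the list. The right-hand side is the load removed by deleting $F$. So no load increases.
\end{proof}

\begin{corollary}
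$R^*(1,\rho)\le2$ for every $\rho$.
\end{corollary}

\begin{proof}
Use $w=g=m$, $I_u=Z_u=\Sc_u$, $c_s=c'_s=C_s$, and one list per datacenter. A leaf lists first the chains whose top is that leaf. The others follow in non-increasing order of the ratio between root demand and leaf demand. At the root any order will do. Each prefix has demand at most $C_s+\Cmax\le2C_s$.
\end{proof}

\subsection{The TZ algorithm}

TZ is specified by a number $K$, by functions $g_u$ such that
\begin{equation}\label{eq:g}
e_u(s)\le g_u(s)\le Kf_u(s)\qquad\text{for all }s\in\Sc_u,
\end{equation}
and by rules that form lists from the pending chains. Datacenter $s$ separates its pending chains by the zone in which $s$ lies, and treats the three groups as follows.
\begin{enumerate}
\item It divides the zone-1 chains into at most $N_1$ lists that are $(A,g)$-ordered, where $A_u$ is viewed as a constant function. It hosts the $2C_s$-prefix of each under the weights $A_u$.
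\item It divides the zone-2 chains into at most $N_2$ lists that are $(\tilde e,\tilde e)$-ordered. It hosts the $4KC_s$-prefix of each under the weights $\tilde e_u(s)$.
\item It sorts the zone-3 chains by top, and hosts the $4KC_s$-prefix under the weights $B_u/(2\ta_u)$.
\end{enumerate}
TZ is local, since $s$ uses only its pending chains.

\subsection{Ensuring feasibility}

\begin{lemma}\label{lem:tz}
TZ succeeds on every feasible instance with augmentation $5N_1+(8K+1)N_2+16K+1$.
\end{lemma}

\begin{proof}
The decisions about one zone do not depend on those about later zones. We may therefore analyze TZ as three successive sweeps and apply Lemma~\ref{lem:exchange} to each.

By Lemma~\ref{lem:shape}, a feasible placement has $f$-load at most $2C_s$. So its $A$-load is at most $2C_s$, and its $g$-load is at most $2KC_s$. After the first sweep, the remaining chains thus have a fractional placement on zones 2 and 3 with $g$-load at most $2KC_s$. Since $\tilde e\le2g$, its $\tilde e$-load is at most $4KC_s$.

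After the second sweep, the remaining chains have a fractional placement on zone 3 with $\tilde e$-load at most $4KC_s$. In zone 3, the constant weight $w_u=B_u/(2\ta_u)$ satisfies $w_u\le\tilde e_u(s)\le2w_u$. A list sorted by top is $(w,w)$-ordered. Hence the third sweep hosts all remaining chains.

By Lemma~\ref{lem:shape}, a chain's demand is at most twice its weight in zones 1 and 2, and at most four times its weight in zone 3. The last chain of a prefix has demand at most $C_s$. So a prefix has demand at most $5C_s$, $(8K+1)C_s$, or $(16K+1)C_s$ in zones 1, 2, and 3, respectively.
\end{proof}

It remains to form few lists. In the next two lemmas the height is at most $H$. When link delays are equal, we take the unit of time to be one round trip over a link, so that $z_u(s)\in\{0,\dots,H\}$.

\begin{lemma}\label{lem:zone1}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] One can take $K=M$ and $N_1\le(H+1)(\log_M(4\rho)+2)$.
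\item[(b)] With equal link delays, one can take $K=M^2$ and $N_1\le1+(\log_M(2H)+2)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\varphi=A$, both sides of the inequality in Definition~\ref{def:ordered} equal $1$. So we need only check the tops and $\varphi=g$.

(a) Let $k_u\ge0$ be the least integer with $A_uM^{k_u}\ge B_u/\alpha_u$, and put
\[
g_u(s)=A_uM^{k_u}\frac{\alpha_u}{z_u(s)+\alpha_u}.
\]
Then $e_u\le g_u\le\max\{A_u,Me_u\}$, which gives~\eqref{eq:g}. If $s$ is in zone 1 of $u$, then
\[
B_u/\alpha_u\le f_u(\topd(u))\le2\Cmax\le2\rho\,m_u(s)\le4\rho A_u,
\]
so $k_u\le\lceil\log_M(4\rho)\rceil$. Form one list for each pair $(\topd(u),k_u)$, in non-increasing order of $\alpha_u$. The list is $(A,g)$-ordered because $\alpha/(z+\alpha)$ is non-decreasing in $\alpha$.

(b) Let $\beta_u=B_u/A_u$. If $\beta_u\le2\alpha_u$, put $g_u=2A_u$, which satisfies~\eqref{eq:g}. These chains form one list, sorted by top.

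For any other chain, let $\hat\beta_u$ be the least of $1,M,M^2,\dots$ that is at least $\beta_u$. Let $\check\alpha_u$ be the greatest of $0,1,M,M^2,\dots$ that is at most $\alpha_u$. With $z=z_u(s)$, put
\[
g_u(s)=\begin{cases}
A_u\hat\beta_u/(z+\check\alpha_u)&\text{if }z+\check\alpha_u\ge1,\\
\max\{e_u(s),A_u\hat\beta_u\}&\text{if }z=\check\alpha_u=0.
\end{cases}
\]
Clearly $g_u\ge e_u$, and $A_u\hat\beta_u\le\max\{A_u,MB_u\}$. In the first case, $z+\alpha_u\le M(z+\check\alpha_u)$. In the second, $\alpha_u<1$, so $B_u\le e_u(s)$. In both cases $g_u\le\max\{A_u,M^2e_u\}$, which gives~\eqref{eq:g}.

If such a chain has a non-empty zone 1, then $\beta_u\le H+\alpha_u<H+\beta_u/2$. Hence $\beta_u<2H$ and $\alpha_u<H$, and at most $(\log_M(2H)+2)^2$ pairs $(\hat\beta_u,\check\alpha_u)$ occur. Form one list for each pair. Sort it by top, breaking ties in non-increasing order of $g_u(\topd(u))/A_u$.

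Let $u$ precede $v$, and let $s'\in\Sc_u$ be above $s$. If the tops coincide, then $g_u(s')/A_u=g_v(s')/A_v$ unless $s'$ is the common top, where the tie-breaking gives the required inequality. Otherwise $z_v(s')\ge z_u(s')+1$, and $g_v(s')/A_v\le g_u(s')/A_u$ follows from the formula for $g$.
\end{proof}

\begin{lemma}\label{lem:zone2}
One can take $N_2\le\min\{H,\lceil\log(8\rho)\rceil\}$. With equal link delays, one can also take $N_2\le\log H+2$.
\end{lemma}

\begin{proof}
Sort each list by top, breaking ties in non-decreasing order of $\ta_u$. Write $z_u=z_u(s)$ and $y_u=z_u+\ta_u$. If $s'$ lies at round-trip delay $d$ above $s$, then $\tilde e_u(s')/\tilde e_u(s)=y_u/(y_u-d)$, which decreases with $y_u$. A list is therefore $(\tilde e,\tilde e)$-ordered provided that
\begin{equation}\label{eq:consistent}
z_u<z_v\ \Longrightarrow\ y_u\le y_v
\end{equation}
for all its members. We give three ways to ensure this.

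First, form one list for each top. In zone 2 the top is above $s$, so there are at most $H$ lists, and~\eqref{eq:consistent} is vacuous.

Second, let $J=\lceil\log(8\rho)\rceil$, and form one list for each residue of $\log\ta_u$ modulo $J$. In zone 2 we have $e_u(s)\ge\mumin/2$, so
\[
\frac{z_u+\alpha_u}{\alpha_u}=\frac{e_u(\topd(u))}{e_u(s)}\le\frac{2\Cmax}{\mumin/2}\le4\rho .
\]
Hence $\ta_u<z_u<2^J\ta_u$. If $u$ and $v$ share a list and $\ta_u>\ta_v$, then $z_u>\ta_u\ge2^J\ta_v>z_v$. Thus $z_u<z_v$ implies $\ta_u\le\ta_v$, which gives~\eqref{eq:consistent}.

Third, with equal link delays, form one list for each value $\ta_u\ge1$ and one for all chains with $\ta_u<1$. Since $\ta_u<z_u\le H$, there are at most $\log H+2$ lists. In the last list, \eqref{eq:consistent} holds because $z_u$ and $z_v$ are integers. In the others it is immediate.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
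Let $X=H\log\rho\ge2$ and $M=\max\{2,X^{1/4}\}$. Lemma~\ref{lem:zone1}(a) gives $K=M$ and $N_1=O(H+X/\log X)$. Lemma~\ref{lem:zone2} gives $N_2=O(\sqrt X)$, so $KN_2=O(X^{3/4})$. By Lemma~\ref{lem:tz}, TZ needs augmentation $O(H+X/\log X)$. By Theorem~\ref{thm:tl}, TL needs $O(\sqrt\rho)$.

If $H\le\sqrt\rho$, then $\log X\le2\log\rho$, so $H\le2X/\log X$. The better of the two algorithms then gives the bound. If $H=k\sqrt\rho$ with $k>1$, then $\log X\le\log k+2\log\rho\le3k\log\rho$. So $X/\log X\ge\sqrt\rho/3$, and TL gives the bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:equal}]
Let $M=\max\{2,(\log H)^{1/4}\}$. Lemma~\ref{lem:zone1}(b) gives $N_1=O((\log H/\log\log H)^2)$. With Lemma~\ref{lem:zone2}, we get $KN_2=O((\log H)^{3/2})$. Apply Lemma~\ref{lem:tz}.
\end{proof}

\section{Lower bounds for local placement}\label{sec:lb}

\subsection{Hiding one type of chain}

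In this section all leaves have the same depth $D$. We number the levels from $0$ at the leaves to $D$ at the root, and link delays depend only on the level. A \emph{type} $\tau$ specifies all the parameters of a chain except its PoA. Let $m_\tau(\ell)$ be its demand at level $\ell$, with $m_\tau(\ell)=\infty$ above its top.

\begin{definition}
A family of $N$ types, each of demand $1$ at level $0$, is \emph{separated} if every ordered pair $(\tau,\sigma)$ of distinct types has a \emph{witness} level $\ell\ge1$, at which
\[
m_\sigma(\ell)<\infty\quad\text{and}\quad m_\tau(\ell)\ge3N^2\,m_\sigma(\ell).
\]
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose that some link delays on $D$ levels admit a separated family of $N$ types, whose caps are at most an integer $\Cmax$. Then there is a network of height $D$ with these delays, satisfying~\eqref{eq:range} with $\mumin=1$ and $\rho=\Cmax$, that has the following property. Every randomized local algorithm with augmentation $R\le N/4$ fails with probability at least $2/3$ on some feasible instance.
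\end{lemma}

\begin{proof}
Fix one witness for each ordered pair. For a type $\tau$ and $1\le\ell\le D$, let $d^\tau_\ell$ be the sum of $m_\sigma(\ell)$ over the types $\sigma$ such that $(\tau,\sigma)$ has witness $\ell$. Then $\sum_\ell d_\ell^\tau/m_\tau(\ell)\le1/(3N)$.

Let $c^\tau_\ell$ be the least number $2^j$, with $j\in\mathbb Z$, that is at least $\max\{d^\tau_\ell,1/(6ND)\}$. Since $c^\tau_\ell\le2d^\tau_\ell+1/(3ND)$,
\begin{equation}\label{eq:room}
\sum_{\ell=1}^D\frac{c^\tau_\ell}{m_\tau(\ell)}\le\frac1N .
\end{equation}
Put $c^\tau_0=1$, and let $W$ be a power of two such that all the numbers $c^\tau_\ell$ lie in $[1/W,W]$.

{\em The network.} Take the complete $W^4$-ary tree of height $D$, with capacity $\Cmax W^{2\ell}$ at level $\ell$. It does not depend on $\tau$. For each leaf, fix a set of chains consisting of $\Cmax$ chains of each type.

{\em The instance.} Choose $\tau$ uniformly at random, and declare the root \emph{active}. Each active datacenter at level $\ell\ge1$ activates a uniformly random set of $W^2c^\tau_{\ell-1}/c^\tau_\ell$ of its children. This number is a power of two in $[1,W^4]$. An active datacenter at level $\ell$ then has exactly $W^{2\ell}/c_\ell^\tau$ active leaves in its sub-tree. The instance consists of the chains of the active leaves.

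{\em Feasibility.} Host the chains of type $\tau$ at their leaves, which fills those leaves exactly. Host each other type $\sigma$ at the witness level of $(\tau,\sigma)$. An active datacenter at level $\ell\ge1$ receives demand $\Cmax d^\tau_\ell W^{2\ell}/c_\ell^\tau\le\Cmax W^{2\ell}$.

{\em Failure.} With augmentation $R$, level $\ell\ge1$ can host at most a fraction $Rc^\tau_\ell/m_\tau(\ell)$ of the chains of type $\tau$. By~\eqref{eq:room}, these fractions sum to at most $1/4$. To succeed, the algorithm must therefore host at least $3/4$ of the chains of type $\tau$ at the leaves.

Fix the algorithm's random string. By locality, the decision of a leaf $p$ is the same in all instances in which $p$ is active. Let $x_{p,\sigma}$ be the fraction of its chains of type $\sigma$ that it hosts. If this decision overloads $p$, set all $x_{p,\sigma}$ to zero instead. Then $\sum_\sigma x_{p,\sigma}\le R$.

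Let $Y$ be the average of $x_{p,\tau}$ over the active leaves. Success requires $Y\ge3/4$. Given $\tau$, the number of active leaves is fixed, and all leaves are equally likely to be active. Hence $\mathbb E[Y]$ is the average of $x_{p,\sigma}$ over all leaves and all types, which is at most $R/N\le1/4$. By Markov's inequality, the success probability is at most $1/3$. This holds for every random string. By averaging, some instance has success probability at most $1/3$ over the random string.
\end{proof}

\subsection{Arbitrary link delays}

\begin{lemma}\label{lem:family}
For all integers $n,L\ge1$, some link delays on $D=2n$ levels admit a separated family of $N=nL$ single-VM types with $\Cmax=(3N^2)^{2L-1}$.
\end{lemma}

\begin{proof}
Let $M=3N^2$, and use the delays of Lemma~\ref{lem:step}. For $1\le i\le n$ and $1\le k\le L$, that lemma provides a type $(i,k)$ with its top at level $2n+1-i$ and with
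\[
m_{(i,k)}(\ell)=\begin{cases}
1&\ell<i,\\
M^k&\ell=i,\\
M^{2L-k}&i<\ell\le2n+1-i.
\end{cases}
\]
Let $\tau=(i,k)$ and $\sigma=(i',k')$ be distinct. If $i'<i$, the top level of $\sigma$ is a witness, since $m_\tau$ is infinite there. If $i'>i$, or if $i'=i$ and $k'<k$, level $i$ is a witness. If $i'=i$ and $k'>k$, level $i+1$ is a witness.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $X=H\log\rho$ and $L_0=\lfloor\log\rho/(4\log X)\rfloor$. As $R^*\ge1$, we may assume $\rho\ge3$. We choose $n$ and $L$ in Lemma~\ref{lem:family} and apply Lemma~\ref{lem:hide}.

{\em Case 1:} $L_0\ge1$. Take $n=\lfloor H/2\rfloor$ and $L=L_0$. Then $N\le X/8$, so $3N^2\le X^2$ and $\Cmax\le X^{4L}\le\rho$. Moreover, $N\ge X/(24\log X)$.

{\em Case 2:} $L_0=0$. Then $X/\log X<4H$. Take $L=1$ and $n=\min\{\lfloor H/2\rfloor,\lfloor\sqrt{\rho/3}\rfloor\}$. Then $\Cmax=3n^2\le\rho$ and $N=\Omega(\min\{H,\sqrt\rho\})$.

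In both cases $D\le H$ and $N=\Omega(\min\{\sqrt\rho,X/\log X\})$.
\end{proof}

\subsection{Equal link delays}

\begin{lemma}\label{lem:family2}
Let $n\ge1$, $N=n^2$, and $\Gamma=15N^2$. Unit round-trip delays on $D=4\Gamma^{2n}$ levels admit a separated family of $N$ single-VM types with $\Cmax=\Gamma^n$.
\end{lemma}

\begin{proof}
The types are the pairs $(j,k)$ with $n<j\le2n$ and $1\le k\le n$. Give them distinct tops at depths $0,\dots,N-1$, with lexicographically later pairs closer to the root. Type $(j,k)$ has $a=1/2$, $b=\Gamma^j$, and cap $\Gamma^k$. Its delay budget at its top is
\[
\alpha=\frac{\Gamma^j}{\Gamma^k-1/2}\in[\Gamma,\,2\Gamma^{j-1}].
\]
By~\eqref{eq:single}, its demand there is $\Gamma^k$, and no higher datacenter is delay-feasible. At depth $y\ge N$, its budget is $z+\alpha$ for some $z\in(y-N,y]$. So its demand is $1$ at all depths $y\ge3\Gamma^j$, including the leaves.

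Let $\tau=(j,k)$ and $\sigma=(j',k')$ be distinct.

{\em Case 1:} $\sigma$ is lexicographically later than $\tau$. Then the top level of $\sigma$ is a witness.

{\em Case 2:} $j'<j$. At depth $3\Gamma^{j'}$, type $\sigma$ has demand $1$. Type $\tau$ has budget at most $5\Gamma^{j-1}$, and hence demand at least $\Gamma/5=3N^2$.

{\em Case 3:} $j'=j$ and $k'<k$. At depth $N$, type $\sigma$ has demand at most $\Gamma^{k-1}$. Type $\tau$ has budget at most $N+\alpha\le2\alpha$, and hence demand at least $\Gamma^k/2$. The ratio is at least $\Gamma/2\ge3N^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:equal}]
As $R^*_=\ge1$, we may assume that $H$ is large. Let $n$ be the largest integer with $4(15n^4)^{2n}\le H$. Then $n=\Theta(\log H/\log\log H)$. Lemma~\ref{lem:family2} gives $n^2$ separated types with $\Cmax\le D\le H\le\rho$. Apply Lemma~\ref{lem:hide}.
\end{proof}

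\section{Related work}\label{sec:related}

The closest work is~\cite{CCGS}. The model, the bottom-up sweep, the ordering by top, and the guarantee $\rho$ all come from there. Cohen, Giaccone, and Chiasserini~\cite{DAPP,DASDEC} built distributed protocols whose first stage is such a sweep. Their later stages push services up to reduce cost and down to repair failures, so the protocols are not local in our sense. Our lower bounds show that no local first stage with constant augmentation can make the repairs unnecessary in general. Sang et al.~\cite{Sang} use a bottom-up greedy algorithm on trees for a different goal, that of minimizing the number of function instances.

With a global view, the rounding of Lenstra, Shmoys, and Tardos~\cite{LST} turns a feasible fractional placement into an integral one that exceeds each capacity by at most one item. Under~\eqref{eq:range} this gives augmentation $2$, and Shmoys and Tardos~\cite{ST} extend it to costs. We do not improve on this centralized factor; we determine how close to it local algorithms can come. Schwarz~\cite{Schwarz} gives a centralized approximation scheme for jobs of fixed size whose eligible machines form a path to the root.

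Online load balancing has been studied on server hierarchies~\cite{BFN} and, with reassignments, on unrelated machines~\cite{KLS}. Those algorithms see all past requests, wherever they originate, whereas a local algorithm sees one sub-tree.

On a path, the top of a chain acts as a deadline, and sorting by top is the earliest-deadline-first rule~\cite{Horn}. Lemma~\ref{lem:exchange} is a weighted form of the classical exchange argument for that rule. Resource augmentation for meeting deadlines was studied in~\cite{PSTW}, and offline scheduling of jobs with deadlines and increasing processing times in~\cite{CD}.

The cost of deciding from partial information was studied for linear programs by Papadimitriou and Yannakakis~\cite{PY} and by Kuhn, Moscibroda, and Wattenhofer~\cite{KMW}. Lemma~\ref{lem:hide} follows the same general method of indistinguishable views, together with Yao's averaging argument~\cite{Yao}.

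\section{Conclusions}\label{sec:conc}

We determined, up to constant factors, the worst-case resource augmentation needed to place M/M/1 service chains when each datacenter decides from its own sub-tree. On trees of unrestricted height it is $\Theta(\sqrt\rho)$, against $\rho$ for BU. It drops to $\Theta(\log\rho/\log\log\rho)$ for any fixed number of tiers from three on. With equal link delays it is bounded in terms of the height alone.

We did not optimize the constants of TZ or of the lower bounds, and the best constant in front of $\sqrt\rho$ remains open. The lower bounds use large degrees, and those for Theorem~\ref{thm:main} also use widely differing link delays. Better guarantees may therefore be possible on trees of small degree.

\begin{thebibliography}{99}

\bibitem{CCGS}
I.~Cohen, C.~F. Chiasserini, P.~Giaccone, and G.~Scalosub, ``Dynamic service provisioning in the edge-cloud continuum with provable guarantees,'' arXiv:2202.08903, 2022.

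\bibitem{LST}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Mathematical Programming}, vol.~46, 1990.

\bibitem{Kleinrock}
L.~Kleinrock, \emph{Communication Nets: Stochastic Message Flow and Delay}. McGraw-Hill, 1964.

\bibitem{DAPP}
I.~Cohen, P.~Giaccone, and C.~F. Chiasserini, ``Asynchronous distributed protocol for service provisioning in the edge-cloud continuum,'' arXiv:2305.00184, 2023.

\bibitem{DASDEC}
I.~Cohen, P.~Giaccone, and C.~F. Chiasserini, ``Distributed asynchronous service deployment in edge-cloud multi-tier networks,'' arXiv:2312.11187, 2023.

\bibitem{Sang}
Y.~Sang, B.~Ji, G.~R. Gupta, X.~Du, and L.~Ye, ``Provably efficient algorithms for joint placement and allocation of virtual network functions,'' arXiv:1702.01154, 2017.

\bibitem{ST}
D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Mathematical Programming}, vol.~62, 1993.

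\bibitem{Schwarz}
U.~M. Schwarz, ``A PTAS for scheduling with tree assignment restrictions,'' arXiv:1009.4529, 2010.

\bibitem{BFN}
A.~Bar-Noy, A.~Freund, and J.~Naor, ``On-line load balancing in a hierarchical server topology,'' \emph{SIAM Journal on Computing}, vol.~31, 2001.

\bibitem{KLS}
R.~Krishnaswamy, S.~Li, and V.~Suriyanarayana, ``Online unrelated-machine load balancing and generalized flow with recourse,'' arXiv:2211.16216, 2022.

\bibitem{Horn}
W.~A. Horn, ``Some simple scheduling algorithms,'' \emph{Naval Research Logistics Quarterly}, vol.~21, 1974.

\bibitem{PSTW}
C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein, ``Optimal time-critical scheduling via resource augmentation,'' in \emph{ACM STOC}, 1997.

\bibitem{CD}
T.~C.~E. Cheng and Q.~Ding, ``Single machine scheduling with deadlines and increasing rates of processing times,'' \emph{Acta Informatica}, vol.~36, pp.~673--692, 2000.

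\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis, ``Linear programming without the matrix,'' in \emph{ACM STOC}, 1993.

\bibitem{KMW}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer, ``The price of being near-sighted,'' in \emph{ACM-SIAM SODA}, 2006.

\bibitem{Yao}
A.~C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{IEEE FOCS}, 1977.

\end{thebibliography}

\end{document}
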